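# Limits of Extrapolation: Sharp Forecast Bounds for Linear Koopman Models Fitted to Distribution Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear latent model fitted to unpaired snapshots is useful for forecasting only if a good fit persists after the last snapshot. Lu et al. (2026) prove this for KoopCell in the limit, under stability and identifiability assumptions and without a rate. We determine how far this guarantee can be made quantitative when the true latent dynamics are exactly linear with a bounded generator.

For norm-preserving true dynamics and populations with second moment at most one, consider fitted flows with stability constant $M$ and Wasserstein training error $\varepsilon$. Their worst forecast error over all dimensions is $(\varepsilon+M-1)^{1/2+o(1)}$ as $\varepsilon+M-1\to0$. For each $M>1$ it does not vanish with $\varepsilon$, even for an identifiable rigid rotation. Stability in both time directions gives the rate $\varepsilon^{1-o(1)}$, with no identifiability assumption.

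For whitened populations in dimension $D$, the norm of the weak population residual bounds the forecast error of stable flows linearly. The best constant for doubling the time window is $(1+\sqrt2)^{(1+o(1))D^2}$. Neither obstruction occurs with paired data.

## 1 Introduction

Forecasting a population from unpaired snapshots is a basic task in single-cell biology, where a cell can be measured only once. KoopCell (Lu et al., 2026) encodes cells into coordinates with approximately linear evolution. It fits the generator using a weak residual of the continuity equation, and also trains with a loss that matches predicted and observed populations. Its main empirical strength is prediction beyond the training window.

The theory of Lu et al. treats times inside and outside that window differently. Inside, their Theorem A.10 bounds the Wasserstein error of a stable fitted flow by the residual and the projection error, with a dimension-free constant. Outside, their Theorem A.14 adds an identifiability condition, finite-time linear determinacy (FT), and obtains convergence by compactness. That argument uses two properties of the fitted flows, namely stability and a vanishing training error. It leaves open whether these properties yield a rate, and whether forecasting needs FT.

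In this work, we answer both questions when the true latent dynamics are exactly linear, their generator is bounded, and exact distributions are available throughout the training window. This setting has no closure, sampling or quadrature error, so the obstructions we find come from the missing pairing. Our contributions are the following:

- We show that stability and a small population-matching error give no dimension-free forecast guarantee, even under FT. For norm-preserving true dynamics and normalized populations, the worst forecast error is $(\varepsilon+M-1)^{1/2+o(1)}$.
- We show that backward stability removes the obstruction. For normalized populations it gives the dimension-free rate $\varepsilon^{1-o(1)}$ without FT.
- For whitened populations and stable fitted flows, we find the best constant by which the weak residual controls forecasts, to leading order in its logarithm. It is exponential in $D^2$, already for populations arbitrarily close to the standard Gaussian.

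## 2 Preliminaries

**Problem Formulation and Notation.** The training window is $[0,1]$. We fix a horizon $H>1$ and a bound $L\ge1$. For a matrix $G$ and $\mu\in\mathcal P_2(\mathbb R^D)$, we abbreviate the pushforward $G_\#\mu$ to $G\mu$. The true populations are $\mu_t=e^{tA}\mu$ with $\|A\|\le L$. This is the RKHS setting of Lu et al. with the linear kernel on $\mathbb R^D$ and $\tau=1/2$. For a fitted generator $B$, put

$$\mathcal E_T(B)=\sup_{0\le t\le T}W_2(e^{tB}\mu,\mu_t).$$

Thus $\mathcal E_1$ is the training error and $\mathcal E_H$ is the forecast error. We call $\mu$ *normalized* if $\int\|z\|^2d\mu\le1$, and *whitened* if $\int zz^\top d\mu=I$.

Constants $c,C>0$ may change between occurrences and never depend on $D$. For small $\varepsilon>0$, the symbol $\omega(\varepsilon)$ denotes a bound of the form

$$\omega(\varepsilon)=\varepsilon\exp\Big(\frac{C\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)=\varepsilon^{1-o(1)}.$$

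**Weak Population Residual.** Let $\|\sigma\|_{-1,\mu}$ be the supremum of $\langle\sigma,\phi\rangle$ over $\phi\in C_c^\infty$ with $\|\nabla\phi\|_{L^2(\mu)}\le1$. Let $P_\mu$ be the orthogonal projection in $L^2(\mu;\mathbb R^D)$ onto the closure of the gradients of $C_c^\infty$ functions. Then

$$N_\mu(X)=\|\nabla\cdot(Xz\,\mu)\|_{-1,\mu}=\|P_\mu(Xz)\|_{L^2(\mu)}$$

is a seminorm on matrices. The objective of Lu et al. is

$$\mathcal J(B)=\frac12\int_0^1\|\partial_t\mu_t+\nabla\cdot(Bz\,\mu_t)\|_{-1,\mu_t}^2dt=\frac12\int_0^1N_{\mu_t}(B-A)^2dt .$$

We use their Lemma A.9, which states that every curve $\alpha\in AC^2([0,t];\mathcal P_2(\mathbb R^D))$ satisfies

$$W_2(e^{tB}\alpha_0,\alpha_t)\le\int_0^t\|e^{(t-s)B}\|\,\|\partial_s\alpha_s+\nabla\cdot(Bz\,\alpha_s)\|_{-1,\alpha_s}ds.\tag{1}$$

**Stability and Identifiability.** As in their Assumption A.8, $B$ is *$M$-stable* if $\|e^{tB}\|\le M$ for $0\le t\le1/2$. It is *two-sided $M$-stable* if this holds for $|t|\le1/2$. Neither condition bounds $\|B\|$.

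FT requires that, for each $t\in[0,1/2]$, the only matrix $G$ with $G\mu_s=\mu_{s+t}$ for all $s\in[0,1/2]$ is $e^{tA}$. We call $\mu$ *asymmetric* if $G\mu=\mu$ forces $G=I$. Taking $s=0$ shows that every linear flow started from an asymmetric $\mu$ satisfies FT.

## 3 Main Results

### 3.1 Forecasting from Population Matching

Let $\Omega(\varepsilon,M)$ be the supremum of $\mathcal E_H(B)$ over all dimensions, all skew-symmetric $A$ with $\|A\|\le L$, all normalized $\mu$, and all $M$-stable $B$ with $\mathcal E_1(B)\le\varepsilon$. The first theorem shows that expansion allowed by the stability constant costs as much as training error.

**Theorem 3.1 (Square-root law).** *Let $\varepsilon>0$, $M\ge1$ and $\eta=\varepsilon+M-1$. If $\eta\le\eta_0$, then*

$$c\sqrt\eta\le\Omega(\varepsilon,M)\le\omega(\sqrt\eta),$$

*where $\eta_0>0$ and the constants depend only on $L,H$. The lower bound holds with $A^3=-A$ and with $\mu$ finitely supported and asymmetric. In particular, $\inf_{\varepsilon>0}\Omega(\varepsilon,M)>0$ for every $M>1$.*

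For skew $A$, the condition $A^3=-A$ means that the true flow rotates some orthogonal planes at unit speed and fixes their complement. The fitted flow in our example discards information as it runs. Excluding this behavior restores a nearly linear rate, and $A$ no longer needs to be skew.

**Theorem 3.2 (Two-sided stability suffices).** *Let $\|A\|\le L$, let $\mu$ be normalized, and let $B$ be two-sided $M$-stable. If $\mathcal E_1(B)\le\varepsilon\le\varepsilon_0$, then $\mathcal E_H(B)\le\omega(\varepsilon)$. Here $\varepsilon_0>0$ and the constant depend only on $L,M,H$.*

We prove the upper bounds in Appendices A.1–A.2 and the lower bound in Appendix A.3. The table compares the resulting dimension-free rates for skew $A$ and normalized $\mu$. Its first row is proved in Appendix A.6.

| Training error $\varepsilon$ measured on | Fitted flow | Worst forecast error |
|---|---|---|
| paired trajectories | $M$-stable | at most $\varepsilon^{1-o(1)}$ |
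| populations | two-sided $M$-stable | at most $\varepsilon^{1-o(1)}$ |
| populations | $1$-stable | $\varepsilon^{1/2+o(1)}$ |
| populations | $M$-stable, $M>1$ | does not tend to $0$ |

### 3.2 Forecasting from the Weak Population Residual

By (1), $\mathcal E_1(B)\le M^2\sqrt{2\mathcal J(B)}$. We now extend this estimate past the training window. Let $\Lambda_D$ be the least constant such that

$$\mathcal E_H(B)\le\Lambda_D\sqrt{2\mathcal J(B)}$$

for all whitened $\mu$ on $\mathbb R^D$, all $A$ with $\|A\|\le L$, and all $M$-stable $B$. Put $\kappa=\operatorname{arccosh}(2H-1)$ and $p_0=\mathcal N(0,I_D)$.

**Theorem 3.3 (The optimal residual constant).** *For fixed $L,M,H$ and $D\ge4$, the constant $\Lambda_D$ is finite and*

$$\log\Lambda_D=\frac\kappa2D^2+O\Big(\frac{D^2}{\log D}\Big).$$

*More explicitly, with $m=\lfloor D/2\rfloor$ and $n=2m(m-1)$,*

$$\Lambda_D\ge\frac{\cosh(n\kappa)-1}{2n^2}.\tag{2}$$

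*The bound (2) persists if $A$ and $B$ are required to be skew and arbitrarily small, and $\mu$ to be asymmetric with $d\mu/dp_0$ smooth and uniformly arbitrarily close to $1$.*

The proof is in Appendices A.4–A.5. For $H=2$ we have $e^{\kappa/2}=1+\sqrt2$. At the latent dimension $D=50$ used by Lu et al., (2) then exceeds $10^{900}$. The corresponding constant is at most $C^D$ when $\mu$ is exactly $p_0$, and is dimension-free for the paired residual (Appendix A.6).

These large ratios occur at very small errors, as Theorem 3.2 requires. After rescaling $\mu$, they also show that $\omega(\varepsilon)$ in Theorem 3.2 cannot be replaced by $C\varepsilon$.

### 3.3 Sensitivity of the Exact Minimizer

The lower bounds above concern generators with a small loss. They also apply to the exact minimizer when the snapshots are slightly inaccurate.

**Corollary 3.4.** *For every $M>1$ there is $c=c(M,H)>0$ with the following property. For every $\varepsilon>0$ there are a dimension $D$, a normalized $\mu$, a skew $A$ with $A^3=-A$, and a curve $\widetilde\mu_t$ starting at $\mu$, such that:*

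1. *$W_2(\widetilde\mu_t,\mu_t)\le\varepsilon$ on $[0,1]$, and both curves satisfy FT;*
2. *the weak residual of $\widetilde\mu_t$ has a unique minimizer $B$, which is $M$-stable and has residual zero;*
3. *$\mathcal E_H(B)\ge c$.*

## 4 Examples

We describe the two constructions informally. They answer two questions. **Q1.** How can a stable flow imitate a rotation during training and then stop doing so? **Q2.** Where does the exponent $D^2$ come from?

### 4.1 A Conveyor That Hides a Rotation

The state is a strip of short segments, divided by a gate. To the right of the gate, each segment carries an independent planar vector that rotates at unit speed. To the left, each carries a constant scalar. This is the true flow.

The fitted flow also moves the strip to the left. At the gate it keeps the first coordinate of each vector and discards the second. We choose a planar law whose projections agree at all angles in $[0,1]$. During training, the output of the gate therefore looks like the part of the strip that it replaces. After time $1$, the gate records a different projection.

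To make the second moment finite, amplitudes decay like $e^{-\gamma x}$ along the strip. Moving the strip then loses a factor $e^{-\gamma t}$, which is paid for by expansion or by training error, so $\gamma\asymp\eta$. A fraction of order $\gamma$ of the second moment crosses the gate per unit time. This produces a forecast error of order $\sqrt\gamma$.

### 4.2 A Nearly Gaussian Population That Sees One Matrix Entry

The standard Gaussian is insensitive to skew errors $E=B-A$. Adding a small ripple $\operatorname{Re}(z_1+iz_2)^k$ of high degree makes the residual depend essentially on one entry of $e^{-tA}Ee^{tA}$. This entry contains about $D^2/2$ frequencies with freely adjustable coefficients. It can therefore imitate a Chebyshev polynomial of that degree, which is small during training and grows rapidly afterward.

## 5 Related Work

**Learning dynamics from distribution snapshots.** The closest work is Lu et al. (2026), from which we take the residual, the assumptions and (1). Aalto et al. (2022) study identification of linear systems from snapshot means and covariances. Guan et al. (2026) relate nonidentifiability of linear SDEs to rotational symmetries. These results concern exact recovery of parameters, whereas our upper bounds allow nonidentifiable systems and our examples are identifiable. Ma et al. (2026) extrapolate with learned observables of whole distributions. For paired data, Korda and Mezić (2018) prove convergence of EDMD.

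**Extrapolation and product formulas.** The growth of scalar exponential sums outside an observation interval is classical (Turán, 1984; Nazarov, 1993). Demanet and Townsend (2019) obtain optimal rates for extrapolating noisy analytic functions. Our polynomial estimates follow this tradition, but they cannot be applied directly to $W_2$, which need not be analytic in time. We bridge this gap with the composition idea of Suzuki (1990) and Yoshida (1990), with the order tuned as in Berry et al. (2007), and with the dilation of Halmos (1950). Distinct laws sharing a cone of projections are also classical (Gilbert, 1955; Bélisle et al., 1997). The conveyor turns this fact about partial observations into an obstruction for a fully observed flow.

## 6 Conclusions

For exactly linear latent dynamics with a bounded generator, forecasting populations does not require identifiability. A dimension-free guarantee from population matching does require more than forward stability with a constant $M>1$, and backward stability is enough. The weak residual gives a linear guarantee for whitened populations in each dimension, with a best constant exponential in $D^2$. It remains open whether the residual gives a dimension-free nonlinear guarantee under forward stability alone.

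## Appendix A Theory

Sections A.1–A.3 treat population matching, and Sections A.4–A.5 treat the residual. Section A.6 proves the corollary and the comparisons with Gaussian and paired data.

### A.1 Dimension-free continuation in Wasserstein distance

If two flows nearly agree on a population, their discrepancy maps nearly preserve it. We approximate each later discrepancy map by a short product of earlier ones.

**Proposition A.1.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^D)$, and suppose that $\|A\|$, $\|A'\|$ and $\int\|z\|^2d\mu$ are at most $K$. If $W_2(e^{sA'}\nu,e^{sA}\mu)\le\varepsilon\le\varepsilon_0$ for $s\in[0,1/2]$, then this distance is at most $\omega(\varepsilon)$ for $s\in[0,H]$. The constants depend only on $K,H$.*

*Proof. Step 1: A length function.* Since $W_2(\nu,\mu)\le\varepsilon$, replacing $\nu$ by $\mu$ changes all the distances in question by at most $C\varepsilon$. Put $\ell(G)=W_2(G\mu,\mu)$. The triangle inequality and the obvious couplings give

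$$\ell(G_1\cdots G_m)\le\sum_{i=1}^m\|G_1\cdots G_{i-1}\|\,\ell(G_i),\tag{3}$$

as well as $\ell(G^{-1})\le\|G^{-1}\|\ell(G)$ and $|\ell(G)-\ell(G')|\le C\|G-G'\|$.

Let $g(s)=e^{-sA'}e^{sA}$. We know that $\ell(g(s))\le C\varepsilon$ on $[0,1/2]$, and it suffices to bound $\ell(g(s))$ on $[0,H]$. Define

$$u(t,r)=g(t)^{-1}g(t+r)=\exp(-re^{-tA}A'e^{tA})\,e^{rA}.$$

For $t\in[0,1/2]$ we have

$$\|u(t,r)^{\pm1}\|\le e^{C|r|}\ \ (r\in\mathbb C),\qquad\ell(u(t,r)^{\pm1})\le C\varepsilon\ \ (t+r\in[0,\tfrac12]).\tag{4}$$

*Step 2: Interpolation of the velocity.* Set $X(s)=g(s)^{-1}g'(s)=e^{-sA}(A-A')e^{sA}$. Take $n\ge2$ equally spaced nodes $1/8=t_1<\dots<t_n=3/8$, with Lagrange polynomials $c_j$. For complex $|s|\le H+1$,

$$\sum_j|c_j(s)|\le\sum_j\frac{(4(n-1)(H+2))^{n-1}}{(j-1)!\,(n-j)!}\le(8e(H+2))^{n-1}=:\Gamma .$$

Let $\widetilde X(s)=\sum_jc_j(s)X(t_j)$. On $[0,H]$ we have $\|X^{(n)}\|\le(2K)^{n+1}e^{2KH}$. The interpolation remainder formula, applied to $\langle y,X(s)x\rangle$ for unit vectors $x,y$, gives $\|\widetilde X-X\|\le C^n/n!$ there.

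Let $\widetilde g$ be the entire solution of $\widetilde g'=\widetilde g\widetilde X$ with $\widetilde g(0)=I$. For large $n$, Grönwall's inequality gives

$$\|\widetilde g(s)\|\le C,\qquad\|\widetilde g(s)-g(s)\|\le C^n/n!\qquad(0\le s\le H).\tag{5}$$

Write $\widetilde u(s,h)=\widetilde g(s)^{-1}\widetilde g(s+h)$.

*Step 3: A product formula of order $p$.* Define $\Psi_1(s,h)=\prod_{j=1}^nu(t_j,hc_j(s))$. With $a=(2-2^{1/(p+1)})^{-1}$, define recursively

$$\Psi_{p+1}(s,h)=\Psi_p(s,ah)\,\Psi_p(s+ah,ah)\,\Psi_p(s+h,(2a-1)h)^{-1}.$$

These functions and their inverses are entire in $(s,h)$. We claim that $\Psi_p-\widetilde u=O(h^{p+1})$ as $h\to0$.

For $p=1$, both sides equal $I+h\widetilde X(s)+O(h^2)$. For the induction step, substituting $\widetilde u$ for $\Psi_p$ in the recursion returns exactly $\widetilde u(s,h)$. If the leading error of $\Psi_p$ is $h^{p+1}R(s)$, the error of $\Psi_{p+1}$ at this order is therefore

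$$\big(2a^{p+1}-(2a-1)^{p+1}\big)h^{p+1}R(s)=0.$$

This proves the claim. Since $1<a<1.71$, induction also shows that $\Psi_p(s,h)$ is a product of $3^{p-1}$ factors $\Psi_1(s+\alpha_ih,\beta_ih)^{\pm1}$, with real coefficients satisfying $|\alpha_i|\le6^p$ and $\sum_i|\beta_i|\le6^p$.

*Step 4: Error and length of the product.* Put $r_0=(8\cdot6^p\,\Gamma)^{-1}$, and let $s\in[0,H]$ and $h\in\mathbb C$ with $|h|\le r_0$. Then $\Psi_p(s,h)$ is a product of $n3^{p-1}$ factors $u(t_j,r)^{\pm1}$ whose values $|r|$ sum to at most $1/8$. By (4), every partial product has norm at most $C$. Also $\|\widetilde u(s,h)\|\le e^{C\Gamma|h|}\le C$. The Schwarz lemma for a zero of order $p+1$ gives

$$\|\Psi_p(s,h)-\widetilde u(s,h)\|\le C(|h|/r_0)^{p+1}.$$

For real $h$, every $t_j+r$ lies in $[0,1/2]$. Hence (3) and (4) yield

$$\ell(\widetilde u(s,h))\le Cn3^p\varepsilon+C(|h|/r_0)^{p+1}.$$

*Step 5: Choice of parameters.* Given $s\in[0,H]$, let $N=\lceil He^p/r_0\rceil$ and $h=s/N$. Then $\widetilde g(s)=\prod_{i=0}^{N-1}\widetilde u(ih,h)$, and the partial products $\widetilde g(ih)$ are bounded by (5). Thus

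$$\ell(g(s))\le CN\big(n3^p\varepsilon+e^{-p^2}\big)+C^n/n!.$$

Take $p=\lceil\sqrt{\log(1/\varepsilon)}\rceil$ and the least $n$ with $n!\ge1/\varepsilon$. The right side is at most $C^{n+p}\varepsilon$, and $n+p=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. ∎

### A.2 Upper bounds for population matching

Fix $t\in[0,H]$. Put $N=\lceil2H\rceil$, $h=t/N\le1/2$ and $G=e^{hB}$. Let $d(s)=W_2(G\mu_s,\mu_{s+h})$. Comparing both measures with $e^{(s+h)B}\mu$ gives

$$d(s)\le(M+1)\varepsilon\qquad(0\le s\le\tfrac12).$$

Telescoping gives

$$W_2(e^{tB}\mu,\mu_t)\le\sum_{j=0}^{N-1}M^{N-1-j}d(jh).\tag{6}$$

It remains to bound $d$ on $[0,H]$.

*Proof of Theorem 3.2.* The matrix $A'=GAG^{-1}$ has norm at most $M^2L$, and $d(s)=W_2(e^{sA'}(G\mu),e^{sA}\mu_h)$. The second moment of $\mu_h$ is at most $e^L$. Proposition A.1 gives $d\le\omega(\varepsilon)$ on $[0,H]$. ∎

*Proof of the upper bound in Theorem 3.1.* Assume $\eta\le1$. The contraction $G_0=G/M$ satisfies $\|G-G_0\|\le M-1$, so $W_2(G_0\mu_s,\mu_{s+h})\le3\eta$ for $s\le1/2$. Since $A$ is skew, $\mu_s$ and $\mu_{s+h}$ have the same second moment, which is at most one. Root second moments are $1$-Lipschitz in $W_2$, so

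$$\int\|(I-G_0^\top G_0)^{1/2}z\|^2d\mu_s=\int\big(\|z\|^2-\|G_0z\|^2\big)d\mu_s\le6\eta .$$

The Halmos dilation

$$U=\begin{pmatrix}G_0&(I-G_0G_0^\top)^{1/2}\\(I-G_0^\top G_0)^{1/2}&-G_0^\top\end{pmatrix}$$

is orthogonal. For $s\le1/2$, the preceding estimates give

$$W_2\big(U(\mu_s\otimes\delta_0),\mu_{s+h}\otimes\delta_0\big)\le3\eta+\sqrt{6\eta}\le6\sqrt\eta .$$

These two curves have generators $U(A\oplus0)U^\top$ and $A\oplus0$, both of norm at most $L$. By Proposition A.1, their distance is at most $\omega(\sqrt\eta)$ on $[0,H]$. Projecting onto the first block gives $d(s)\le\omega(\sqrt\eta)+M-1$, and (6) completes the proof. ∎

### A.3 The conveyor construction

*Proof of the lower bound in Theorem 3.1. Step 1: The planar law.* Let $R_\theta$ be rotation by $\theta$ in $\mathbb R^2$. Put $v_\theta=R_\theta^\top e_1$ and $\pi_\theta y=\langle v_\theta,y\rangle$. Let $t_*=\min\{H,2\}$ and $\theta_*=(1+t_*)/2$.

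The points $\pm v_{\theta_*}$ lie outside the closed double cone $\{rv_\theta:r\in\mathbb R,\ 0\le\theta\le1\}$. Choose an even, nonnegative $b\in C_c^\infty(\mathbb R^2)$ that vanishes on this cone and has $b(v_{\theta_*})>0$. Write $b(\zeta)=\int e^{i\zeta\cdot y}f(y)dy$. Then $f$ is a real Schwartz function with integral zero.

Let $\rho$ be the probability density proportional to $(1+\|y\|^2)^{-3}$. After multiplying $b$ by a small positive constant, $|f|\le\rho$. Let $\xi$ have density $\rho+f$, and put $\sigma^2=\mathbb E\|\xi\|^2<\infty$. Its characteristic function is a radial function plus $b$. Therefore

$$\pi_\theta\xi\overset{d}{=}\pi_0\xi\ \ (0\le\theta\le1),\qquad\mathbb E\cos(\pi_\theta\xi)-\mathbb E\cos(\pi_0\xi)=b(v_\theta)\ \ (\theta\in\mathbb R).\tag{7}$$

*Step 2: The two flows.* Let $\mathcal Z=L^2((-1,0);\mathbb R)\oplus L^2((0,\infty);\mathbb R^2)$. The true flow $T(t)$ fixes the first summand and acts pointwise by $R_t$ on the second. Its generator is skew, has norm one, and satisfies $A^3=-A$. Define the conveyor by

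$$(S(t)z)(x)=\begin{cases}R_tz(x+t),&x>0,\\ \pi_{x+t}z(x+t),&x<0<x+t,\\ z(x+t),&x+t<0.\end{cases}$$

The identity $\pi_\theta R_s=\pi_{\theta+s}$ gives the semigroup law. Each $S(t)$ is a contraction. Strong continuity holds on continuous functions with compact support away from $0$, and hence on $\mathcal Z$.

*Step 3: The population.* Let $\delta,\gamma\in(0,1]$. Take independent copies $(\xi_j)_{j\in\mathbb Z}$ of $\xi$, and an independent $V$ uniform on $[0,1]$. The process $\xi(x)=\xi_{\lfloor x/\delta+V\rfloor}$ is stationary and is constant on segments of length $\delta$. Put

$$w(x)=\frac{\sqrt{2\gamma}}{e\sigma}e^{-\gamma x}.$$

On $(-1,\infty)$ we have $\int w^2\le\sigma^{-2}$ and $\sup w^2\le2\sigma^{-2}$. Define

$$Y_t(x)=\begin{cases}w(x)R_t\xi(x),&x>0,\\ w(x)\,\pi_{(x+t)_+}\xi(x),&-1<x<0,\end{cases}\qquad Z=Y_0.$$

Then $\mathbb E\|Y_t\|^2\le1$. Stationarity and $w(x+t)=e^{-\gamma t}w(x)$ give

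$$S(t)Z\overset d=e^{-\gamma t}Y_t.\tag{8}$$

*Step 4: The training error.* Let $t\le1$ and condition on $V$. We modify the angle $(x+t)_+\in[0,1]$ in the definition of $Y_t$. On each segment lying to the left of $0$, replace it by its value at the right endpoint. On the negative part of the segment containing $0$, replace it by $0$.

By (7) and independence of the segments, the modified vector has the same conditional law as $T(t)Z$. The angle changed by at most $\delta$, except on a set of length at most $\delta$, where it changed by at most $1$. Since $|\pi_\theta y-\pi_{\theta'}y|\le|\theta-\theta'|\,\|y\|$,

$$W_2^2(\operatorname{Law}Y_t,\operatorname{Law}T(t)Z)\le2(\delta^2+\delta).\tag{9}$$

*Step 5: The forecast error.* The functional $\phi(z)=\int_{-1}^0w(x)\cos(z(x)/w(x))\,dx$ is $1$-Lipschitz on $\mathcal Z$. By (7),

$$W_2(\operatorname{Law}Y_{t_*},\operatorname{Law}T(t_*)Z)\ge\int_{-1}^0w(x)b(v_{x+t_*})\,dx\ge c_0\sqrt\gamma .\tag{10}$$

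Here $c_0>0$ depends only on $H$, because $\theta_*\in(t_*-1,t_*)$.

Take $\beta=\log M$ and $\gamma=\beta+\varepsilon/2$. For $\eta\le1$ we have $\eta/2\le\gamma\le\eta$. By (8), the fitted flow $e^{\beta t}S(t)$ maps $Z$ to a vector distributed as $e^{-\varepsilon t/2}Y_t$. This vector is within $\varepsilon t/2$ of $Y_t$ in $L^2$.

For small $\delta$, (9) bounds the training error by $3\varepsilon/4$. By (10), the error at $t_*$ is at least $c_0\sqrt{\eta/2}-\varepsilon$. This is at least $c_0\sqrt\eta/2$ when $\eta_0$ is small.

*Step 6: Passage to finite dimension.* Let $P_m$ project onto functions that vanish on $(m,\infty)$ and are constant on dyadic intervals of length $2^{-m}$. These projections have finite rank, commute with $T(t)$, and converge strongly to $I$.

The operator $G_h=(S(h)-I)/h$ is bounded and satisfies $\langle G_hz,z\rangle\le0$. Hence $G_h$ and $P_mG_hP_m$ generate contractions. Hille's exponential formula (Pazy, 1983, Section 1.8) states that $e^{tG_h}z\to S(t)z$ as $h\downarrow0$, uniformly for bounded $t\ge0$. For fixed $h$, the power series shows that $e^{tP_mG_hP_m}P_mz\to e^{tG_h}z$ in the same sense. By dominated convergence, both limits hold in mean square at $z=Z$, uniformly on $[0,H]$.

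On the range of $P_m$, let $A$ be the generator of $T(t)$, let $B=\beta I+P_mG_hP_m$, and let $\mu=\operatorname{Law}(P_mZ)$. Then $B$ is $M$-stable and $\mu$ is normalized. Taking $h$ small and then $m$ large gives

$$\mathcal E_1(B)<\varepsilon,\qquad\mathcal E_H(B)>c_0\sqrt\eta/4.$$

Both inequalities survive a small $W_2$ perturbation of $\mu$. We may therefore take $\mu$ normalized and finitely supported, with distinct weights and support spanning the space. A matrix preserving such a measure permutes its atoms and preserves their weights, so it is the identity. Thus $\mu$ is asymmetric.

The last assertion of the theorem follows because $\Omega$ is nondecreasing in both arguments. ∎

### A.4 Upper bound for the weak residual

We first need a growth estimate for differential equations with operator coefficients.

**Lemma A.2.** *Let $F$ be entire with values in a finite-dimensional complex Hilbert space. Suppose that $(\partial_t-G_n)\cdots(\partial_t-G_1)F=0$, where $n\ge2$ and the $G_j$ are constant operators of norm at most $K$. Then*

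$$\sup_{[0,H]}\|F\|\le\exp\big(\kappa n+Cn/\log n\big)\,\|F\|_{L^2[0,1]},\qquad C=C(K,H).$$

*Proof.* We may assume that $n$ is large, since extra factors $\partial_t$ can be applied. Put $\Theta=\max_{|t|\le1}\|F(t)\|$, $F_0=F$ and $F_j=(\partial_t-G_j)F_{j-1}$. Cauchy's estimates give

$$\|F_j(0)\|\le\sum_{i\le j}\binom jiK^{j-i}\,i!\,\Theta\le j!\,e^K\Theta .$$

Iterating variation of constants, starting from $F_n=0$, gives for $|t|\le r$ and $r\ge1$

$$\|F(t)\|\le e^{Kr}\sum_{j<n}\|F_j(0)\|\frac{r^j}{j!}\le ne^{K(r+1)}r^n\Theta .$$

Take an integer $r\ge2H$. Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $N=n+r$. Cauchy's estimates on $|t|=r$ give

$$\max_{|t|\le H}\|F-P\|\le\theta\Theta,\qquad\theta=ne^{K(r+1)}H^{n+r}r^{-r}.$$

Choose $r=\lceil C_0n/\log n\rceil$ with $C_0>\log(7H)$. For large $n$ this gives $7^N(N+1)\theta\le1/4$.

Expansion in Legendre polynomials shows that $\max_{[0,1]}\|P\|\le(N+1)\|P\|_{L^2[0,1]}$. Bernstein's growth inequality states that

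$$\|P(t)\|\le\max_\pm\big|x\pm\sqrt{x^2-1}\big|^N\max_{[0,1]}\|P\|,\qquad x=2t-1.$$

The factor is at most $7^N$ for $|t|\le1$, and at most $e^{\kappa N}$ on $[0,H]$. The first bound gives $\Theta\le7^N(N+1)\|F\|_{L^2[0,1]}+\Theta/2$, and hence $\theta\Theta\le\frac12\|F\|_{L^2[0,1]}$. The second then gives

$$\sup_{[0,H]}\|F\|\le2(N+1)e^{\kappa N}\|F\|_{L^2[0,1]}.\qquad∎$$

*Proof of the upper bound in Theorem 3.3. Step 1: Transport to time zero.* Put $E=B-A$, $X(t)=e^{-tA}Ee^{tA}$ and $\varrho=\sqrt{2\mathcal J(B)}$. For invertible $G$, substituting $\phi\circ G$ for the test function gives $N_{G\mu}(E)\le\|G\|N_\mu(G^{-1}EG)$. Applying this in both directions,

$$e^{-Lt}N_\mu(X(t))\le N_{\mu_t}(E)\le e^{Lt}N_\mu(X(t)).\tag{11}$$

Write $X_\pm=(X\pm X^\top)/2$. The field $X_+z$ is the gradient of a quadratic, so cutting it off shows that it is fixed by $P_\mu$. Since $\mu$ is whitened, $\int\langle X_+z,Xz\rangle d\mu=\|X_+\|_F^2$. Hence

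$$\|X_+\|_F\le N_\mu(X)\le\|X\|_F.\tag{12}$$

*Step 2: The symmetric part satisfies an equation of order $2D$.* Consider

$$W(t)=2e^{tA}X_+(t)e^{tA^\top}=Ee^{tA}e^{tA^\top}+e^{tA}e^{tA^\top}E^\top .$$

Let $\mathcal LW=AW$ and $\mathcal RW=WA^\top$, and let $\chi_A$ be the characteristic polynomial of $A$. We have $(\partial_t-\mathcal R)(U(t)e^{tA^\top})=U'(t)e^{tA^\top}$. By Cayley–Hamilton, $\chi_A(\partial_t-\mathcal R)$ annihilates the first term of $W$. Likewise $\chi_A(\partial_t-\mathcal L)$ annihilates the second.

These two operators commute, so their product annihilates $W$. Over $\mathbb C$, the product splits into $2D$ factors $\partial_t-G_j$, with $\|G_j\|\le2L$ for the Frobenius norm. Lemma A.2, (11) and (12) yield

$$\sup_{[0,H]}\|X_+\|_F\le C^D\varrho .\tag{13}$$

*Step 3: The skew part.* The skew matrices form a space of dimension $n=D(D-1)/2$. On it, define $\mathcal KY=(YA-AY)_-$, so that $\|\mathcal K\|\le2L$. Since $X'=XA-AX$,

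$$X_-'=\mathcal KX_-+(X_+A-AX_+)_- .$$

Let $Y(t)=e^{t\mathcal K}X_-(0)$. Variation of constants and (13) give $\|X-Y\|_F\le C^D\varrho$ on $[0,H]$. By (12), the function $F(t)=P_\mu(Y(t)z)$ therefore satisfies

$$\big|\,\|F(t)\|_{L^2(\mu)}-N_\mu(X(t))\big|\le C^D\varrho\qquad(0\le t\le H).$$

In particular, $\|F\|_{L^2[0,1]}\le C^D\varrho$. The function $F$ is entire, takes values in a finite-dimensional space, and satisfies $\chi_{\mathcal K}(\partial_t)F=0$. Lemma A.2 gives

$$\sup_{0\le t\le H}N_\mu(X(t))\le\exp\big(\kappa D^2/2+CD^2/\log D\big)\varrho .$$

Finally, apply (11) and (1), using $\|e^{tB}\|\le M^{\lceil2H\rceil}$ on $[0,H]$. ∎

### A.5 Lower bound for the weak residual

*Proof of (2). Step 1: Reduction to a ratio of seminorms.* Let $A,E$ be skew and $B=A+\lambda E$ with $\lambda>0$. Then $B$ is two-sided $1$-stable. Put $X(t)=e^{-tA}Ee^{tA}$ and $\bar X=\int_0^HX(t)dt$. Since $e^{tA}$ is orthogonal,

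$$2\mathcal J(B)=\lambda^2\int_0^1N_\mu(X(t))^2dt .$$

Also $\mathcal E_H(B)\ge W_2(\nu_\lambda,\mu)$, where $\nu_\lambda$ is the image of $\mu$ under $e^{-HA}e^{HB}=I+\lambda\bar X+O(\lambda^2)$. For $\phi\in C_c^\infty$, Taylor expansion along an optimal coupling gives

$$\int\phi\,d(\nu_\lambda-\mu)\le\|\nabla\phi\|_{L^2(\mu)}W_2(\nu_\lambda,\mu)+\tfrac12\|\nabla^2\phi\|_\infty W_2^2(\nu_\lambda,\mu).$$

The last term is $O(\lambda^2)$. Divide by $\lambda$, let $\lambda\downarrow0$, and take the supremum over $\phi$. Whenever the denominator is positive, we obtain

$$\Lambda_D\ge\frac{N_\mu(\bar X)}{\big(\int_0^1N_\mu(X(t))^2dt\big)^{1/2}}.\tag{14}$$

*Step 2: The population.* Fix $k\ge3$ and a nonzero $\chi\in C_c^\infty((1,2))$. With $\zeta=z_1+iz_2$, the polynomials

$$h_k=\operatorname{Re}\zeta^k,\qquad y_j=z_j^3-\frac3{D+2}\|z\|^2z_j$$

are homogeneous and harmonic. For small $\delta>0$, define

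$$\frac{d\mu_\delta}{dp_0}=1+\delta\,\chi(\|z\|)h_k+\delta^2\sum_{j=1}^D\chi(\|z\|-j)\,y_j .$$

On each centered sphere, harmonics of degree at least three are orthogonal to polynomials of degree at most two. Thus $\mu_\delta$ is a whitened probability measure, and every matrix preserving it is orthogonal.

The shells supporting the perturbations are disjoint, so such a matrix preserves each $y_j$. For $D\ge4$, the unique maximizer of $y_j$ on the unit sphere is $e_j$. Hence $\mu_\delta$ is asymmetric.

*Step 3: Its seminorm.* For skew $X$, write $\partial_Xf=\nabla f\cdot Xz$. Then $\nabla\cdot(Xz\,fp_0)=(\partial_Xf)p_0$.

On homogeneous harmonics of degree $k$, the quadratic form $h\mapsto\|\chi(\|z\|)hp_0\|_{-1,p_0}^2$ is positive definite and $O(D)$-invariant. It is finite by the Gaussian Poincaré inequality. This space of harmonics is irreducible, so the form is a positive multiple of $\|h\|_{L^2(p_0)}^2$. The space contains

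$$\partial_Xh_k=kX_{12}\operatorname{Im}\zeta^k+k\sum_{j\ge3}z_j\big(X_{1j}\operatorname{Re}\zeta^{k-1}-X_{2j}\operatorname{Im}\zeta^{k-1}\big).$$

The displayed terms are orthogonal in $L^2(p_0)$. For $r\ge1$, both $\operatorname{Re}\zeta^r$ and $\operatorname{Im}\zeta^r$ have squared norm $2^{r-1}r!$.

As $\delta\to0$, the density $d\mu_\delta/dp_0$ tends uniformly to $1$, so the ratio of $\|\cdot\|_{-1,\mu_\delta}$ to $\|\cdot\|_{-1,p_0}$ does too. The cubic terms contribute $O(\delta^2)$, again by the Poincaré inequality. Consequently there is $a_k>0$, independent of $X$, such that

$$\frac{N_{\mu_\delta}(X)^2}{a_k\delta^2}\longrightarrow X_{12}^2+\frac1{2k}\sum_{j\ge3}\big(X_{1j}^2+X_{2j}^2\big)$$

uniformly on bounded sets of skew matrices. Letting $\delta\to0$ and then $k\to\infty$ in (14) gives

$$\Lambda_D\ge\frac{\big|\int_0^HX_{12}(t)\,dt\big|}{\|X_{12}\|_{L^2[0,1]}},\qquad X_{12}(t)=\langle e^{tA}e_1,Ee^{tA}e_2\rangle,\tag{15}$$

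provided $X_{12}\not\equiv0$.

*Step 4: Producing a polynomial.* Let $A_0$ be skew with eigenvalues $\pm i3^a$ for $1\le a\le m$, and $0$ if $D$ is odd. Let $v_{\pm a}$ be corresponding eigenvectors. By uniqueness of balanced ternary expansions, the $n=2m(m-1)$ numbers $\pm3^a\pm3^b$ with $a<b$ are distinct.

For a generic real pair $x,y$, all coefficients of $x\wedge y$ along the vectors $v_{\pm a}\wedge v_{\pm b}$ are nonzero. Orthonormalizing the pair only rescales $x\wedge y$. We may therefore choose coordinates with $x=e_1$ and $y=e_2$.

The curve $\psi(t)=e^{tA_0}e_1\wedge e^{tA_0}e_2$ has $n$ coordinates that are nonzero exponentials with distinct frequencies. By the Vandermonde determinant, $\psi(0),\dots,\psi^{(n-1)}(0)$ are linearly independent.

Take $A=\sigma A_0$ with $0<\sigma<1$. As $E$ ranges over skew matrices, $X_{12}(t)$ ranges over all real linear functionals of $\psi(\sigma t)$. Given a real polynomial $p$ of degree less than $n$, we can thus choose $E=O(\sigma^{1-n})$ so that $p$ is the Taylor polynomial of $X_{12}$ at $0$ of degree $n-1$. The $n$th derivative of $X_{12}$ is then $O(\sigma)$. Hence $X_{12}\to p$ uniformly on $[0,H]$ as $\sigma\to0$.

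Choose $p(t)=\frac d{dt}\mathsf T_n(2t-1)$, where $\mathsf T_n$ is the Chebyshev polynomial. Then $|p|\le2n^2$ on $[0,1]$ and $\int_0^Hp=\cosh(n\kappa)-1$. Now (15) gives (2).

The limits $\lambda\to0$, $\delta\to0$ and $\sigma\to0$ justify the restrictions listed in the theorem. Since $n=D^2/2-O(D)$, the lower bound matches Section A.4. ∎

### A.6 Exact minimizers, Gaussian populations and paired data

*Proof of Corollary 3.4.* Decreasing $M>1$ and $\varepsilon$ if necessary, take $\mu,A,B$ from Theorem 3.1 and put $\widetilde\mu_t=e^{tB}\mu$. Since $\mu$ is asymmetric, both curves satisfy FT. The matrix $B$ has residual zero on $\widetilde\mu_t$. If $B'$ does too, then (1) gives $e^{tB'}\mu=e^{tB}\mu$ on $[0,1]$. Asymmetry forces $e^{-tB}e^{tB'}=I$, so $B'=B$. The error bounds are those of Theorem 3.1. ∎

**Gaussian populations.** For $\mu=p_0$, skew fields have zero weighted divergence, so $N_\mu(X)=\|X_+\|_F$. Thus (13), (11) and (1) give $\mathcal E_H(B)\le C^D\sqrt{2\mathcal J(B)}$.

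**Paired data.** Let $Z\sim\mu$, and let $B$ be $M$-stable. Suppose first that $\mu$ is normalized and $\|(e^{tB}-e^{tA})Z\|_{L^2}\le\varepsilon$ on $[0,1]$. With $h$ as in Section A.2, the function $F(s)=(e^{hB}-e^{hA})e^{sA}Z$ has $L^2$ norm at most $(M+1)\varepsilon$ on $[0,1/2]$. Its $n$th derivative is bounded by $C^n$ on $[0,H]$. Interpolation as in Section A.1 gives $\|F\|\le C^n(\varepsilon+1/n!)$ there, and telescoping gives $\mathcal E_H(B)\le\omega(\varepsilon)$.

If instead $\mu$ is whitened, the paired residual satisfies

$$\int_0^1\mathbb E\|(B-A)e^{tA}Z\|^2dt\ge e^{-2L}\|B-A\|_F^2 .$$

By (1), $\mathcal E_H(B)\le C\|B-A\|_F$, so the paired constant is dimension-free.

**Limitations.** The upper bounds assume exact linear closure, a bounded true generator, and a loss measured on the whole training window. The lower bounds are worst-case statements about what a loss certifies. They do not describe typical training runs or exact minimizers on exact data. They are consistent with Theorem A.14 of Lu et al., which concerns one fixed system, whereas the population and dimension in Theorem 3.1 depend on $\varepsilon$ and $M$. We do not determine the subpolynomial factor in Theorem 3.1 or the lower-order terms in Theorem 3.3.
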